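# Exact samplers for Poisson factor models with completely random measures can be exponentially slow on data drawn from the model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayed and Caron (2019) model an $n\times n$ matrix of interaction counts by a Poisson factorization with generalized gamma weights and $\mathrm{Gamma}(\alpha,1)$ affiliations, and give a slice sampler for the exact posterior. We show that this sampler can need $e^{cn}$ iterations when the data come from the model and no hyperparameter depends on $n$. The bound holds for every $\alpha<2$ and every index $0\le\sigma<1$, on an event where the total weight is large and no community dominates. The probability of this event stays bounded away from zero as $n$ grows, and its lower limit tends to one with the mass parameter $\kappa$. The slow chain starts from the true parameters with one community deleted and a small degree correction. The bound also holds under the original hyperpriors, and for every sampler whose moves either keep the parameters fixed or reassign at most $cn^{3/2}$ interactions.

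## 1 Introduction

Poisson factorization describes the interactions between $n$ individuals as a superposition of overlapping communities (Ball et al., 2011; Zhou, 2015). Ayed and Caron (2019) take
$$A_{ij}\sim\mathrm{Poisson}\Big(\sum_k r_kv_{ik}v_{jk}\Big),\qquad 1\le i,j\le n,$$
with weights $r_k$ from a generalized gamma process (GGP) and gamma affiliations $v_{ik}$. They prove that the number of active communities is bounded, logarithmic or polynomial in $n$, according to the index $\sigma$. They also construct a slice sampler that involves no truncation, and give its cost per iteration.

The natural next step would be a polynomial bound on the number of iterations, at least for data generated by the model. We show that no such bound holds. For count data with affiliation shape $\alpha<2$ and $0\le\sigma<1$, there is an event of non-vanishing probability on which the sampler, from a nearly correct start, remains at total variation distance $1-o(1)$ from the posterior for $e^{cn}$ iterations. Changing the slice variables, collapsing the parameters, or adding split–merge moves on small communities does not help.

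The mechanism is as follows. When no community dominates, a community of weight $r$ acts as a rank-one perturbation of strength $r\sqrt{2n/R}$, where $R=\sum_kr_k$. For $\alpha<2$ there is a range of strengths just below one in which the posterior detects the community but the sampler cannot create it. Any fixed community leaves this range as $n$ grows. A prior with $\sigma\ge0$, however, keeps supplying new communities to the range.

The main difficulty comes from the other communities. They are infinitely many, their strengths are unbounded, and they and the hyperparameters are all free to move in ways that might help the sampler.

Section 2 defines the model and the samplers, and Section 3 states the lower bound. Section 4 gives four properties of the posterior from which the bound follows. Section 5 discusses its limits. The proofs are in the Appendix.

## 2 Statistical model and samplers

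### 2.1 General construction

The hyperparameter $\theta=(\sigma,\kappa,\tau,\alpha)\in(-\infty,1)\times(0,\infty)^3$ is drawn from a fixed hyperprior. Given $\theta$, the weights $r_1\ge r_2\ge\cdots$ form a Poisson process with intensity
$$\rho(dr)=\frac{\kappa}{\Gamma(1-\sigma)}r^{-1-\sigma}e^{-\tau r}dr,$$
and the $v_{ik}$ are independent $\mathrm{Gamma}(\alpha,1)$ variables. Write $v_k=(v_{ik})_{i\le n}$, $G=(\theta,(r_k,v_k)_k)$ and $\Lambda(G)=\sum_kr_kv_kv_k^\top$. Given $G$, independently,
$$Z_{ijk}\sim\mathrm{Poisson}(r_kv_{ik}v_{jk}),\qquad A_{ij}=\sum_kZ_{ijk}.$$
We view $Z$ as an assignment of the observed interactions to communities. It defines a *partition* of the interactions. The joint law is $\mathbb P$, and $\pi_A$ is the posterior of $(G,Z)$. We assume that
$$\sigma\le\sigma_1\text{ a.s. for some }\sigma_1\in(0,1),\qquad \mathbb Ee^{t\tau}<\infty\text{ for some }t>0.\tag{A1}$$
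This covers every fixed $\theta$. It also covers the hyperpriors of Ayed and Caron, who put gamma laws on $\kappa,\tau,\alpha$ and on $1-2\sigma$ or $1-4\sigma$.

### 2.2 Specific samplers

A *sampler* is a sequence of Markov kernels, called moves, that act on $(G,Z)$ and possibly on auxiliary variables. The moves may depend on $A$, and they preserve one fixed extension of $\pi_A$. The sampler is **$m$-local** if, almost surely, each move either

- leaves $G$ unchanged, or
- changes the partition by reassigning at most $m$ interactions.

Variables that an implementation does not store can be imputed from their conditional law without affecting the stored chain. To start a sampler from a value of $G$, we draw the remaining variables from their conditional law given $G$ and $A$.

The slice sampler of Ayed and Caron is $0$-local, with two moves per iteration. Its first step redraws $Z$ with $G$ fixed, and its other two steps keep the partition. Any exact sampler that alternates between the latent counts and the parameters is also $0$-local. A collapsed Gibbs sampler is $1$-local. Split–merge moves on communities with at most $m$ interactions are $m$-local.

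### 2.3 Related work

Exponential lower bounds for Bayesian latent variable samplers are known on specially constructed data (Tosh and Dasgupta, 2014; Jonasson, 2017) and under misspecification (Mossel and Vigoda, 2006; Woodard and Rosenthal, 2013). In the other direction, Ascolani and Zanella (2024) prove dimension-free mixing for a class of hierarchical models on data drawn from the model. Franzolini and Gaffi (2026) bound the cost per iteration of Dirichlet process slice samplers.

The closest results are free-energy barriers in planted problems, an idea that goes back to Jerrum (1992) and Franz and Parisi (1995). See Ben Arous et al. (2023) and Bandeira et al. (2022, 2023). Those works treat a single signal, with the signal strength or the model tuned to the dimension. Here nothing is tuned to $n$, and the barrier must survive infinitely many unknown signals. We know of no earlier exponential lower bound for a well-specified completely random measure model with fixed hyperparameters.

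We use two known facts about rank-one models. One is the spectral threshold (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). The other is that a sufficiently skewed signal is detectable below this threshold (Lesieur et al., 2017; Lelarge and Miolane, 2019). The use of Grothendieck's factorization to discard a few bad nodes follows Le et al. (2015).

## 3 Asymptotic lower bounds

### 3.1 General hyperprior

For a law $\mu$ with mean zero and variance one, let $\psi_\mu(s)$ be the Kullback–Leibler divergence of the law of $\sqrt s\,\xi+N$ from that of $N$. Here $\xi\sim\mu$ and $N\sim\mathcal N(0,1)$ are independent. Write $\psi_a$ when $\mu$ is the standardized $\mathrm{Gamma}(a,1)$ law, and put
$$\lambda_a=\inf_{s>0}\frac{s}{2\sqrt{\psi_a(s)}}.$$
By the low signal-to-noise expansion of Guo et al. (2011), which holds when all moments are finite,
$$\psi_\mu(s)=\frac{s^2}4+\frac{(\mathbb E\xi^3)^2-2}{12}s^3+O(s^4)\qquad(s\to0).$$
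The gamma law has $(\mathbb E\xi^3)^2=4/a$, so $\lambda_a<1$ whenever $a<2$.

Given $a,\lambda,\delta$, let $\Omega_n$ be the event
$$|\alpha-a|\le\delta,\qquad R\ge1/\delta,\qquad r_1\le\delta R,\qquad \big|r_k\sqrt{2n/R}-\lambda\big|\le\delta\ \text{ for some }k.$$
On $\Omega_n$, let $k_*$ be the least such $k$. Define $G^\circ$ by deleting community $k_*$ from $G$, and multiplying the affiliations of node $i$ to the $\lceil\log n\rceil$ heaviest remaining communities by $1+h_i$, where
$$h_i=\frac{r_{k_*}}R\Big(\frac{v_{ik_*}}\alpha-\frac12\Big).$$
The $h_i$ are of order $n^{-1/2}$. They approximately restore the expected degrees.

**Theorem 3.1.** *Assume (A1), and let $0<a<2$ and $\lambda_a<\lambda<1$. There are $\delta,c_*>0$ depending only on $(a,\lambda)$, and sets $B_n$ of partitions determined by $(G,A)$, such that the following hold as $n\to\infty$.*

1. *On $\Omega_n$, outside an event of probability $o(1)$, we have $\pi_A(B_n)\le e^{-c_*n}$.*
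2. *Take any sequence of $c_*n^{3/2}$-local samplers started from $G^\circ$. The probability that $\Omega_n$ occurs and the partition is outside $B_n$ at some time up to $e^{c_*n}$ is $o(1)$.*
3. *On $\Omega_n$, outside an event of probability $o(1)$, there is an initial law $\nu\le e^{2n}\pi_A$ from which every $c_*n^{3/2}$-local sampler stays in $B_n$ for $e^{c_*n}$ moves with probability at least $1-e^{-c_*n}$.*

The scale $n^{3/2}$ is natural, since it is the order of the number of interactions generated by the missing community.

### 3.2 Specific hyperparameters

**Corollary 3.2.** *Fix $0<\alpha<2$, $0\le\sigma<1$ and $\tau>0$. Apply Theorem 3.1 with $a=\alpha$ and any $\lambda\in(\lambda_a,1)$. Then*
$$\liminf_{n\to\infty}\mathbb P(\Omega_n)>0\quad\text{for every }\kappa>0,\qquad\lim_{\kappa\to\infty}\liminf_{n\to\infty}\mathbb P(\Omega_n)=1.$$
*Under the hyperpriors of Ayed and Caron, $\liminf_n\mathbb P(\Omega_n)>0$ for any $a\in(0,2)$ and $\lambda\in(\lambda_a,1)$.*

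The case $\sigma=0$ is the gamma process. The exponent $c_*$ does not depend on $\sigma$, $\kappa$ or $\tau$.

## 4 Posterior characterization

### 4.1 Constants and a tilted model

Fix $s>0$ with $f=\psi_a(s)-s^2/(4\lambda^2)>0$, and put $\iota=(1-\lambda)/10$. Take $\varepsilon$ small in terms of $(a,\lambda)$, and set
$$L=\varepsilon^{-1/4},\qquad\omega=\varepsilon^2,\qquad\gamma=\varepsilon^6,\qquad\zeta=\varepsilon^9.$$
Then take $\delta_1$ small in terms of $\varepsilon$, and finally $\delta$ small in terms of $\delta_1$.

The events $\{b\le\alpha^2R<(1+\delta)b\}$, for $b\in(1+\delta)^{\mathbb Z}$, are disjoint and do not depend on $n$. It therefore suffices to treat one of them. Fix $b$, and let $\Omega_n^b$ be the intersection of that event with $\Omega_n$. We may assume $b\ge a^2/(8\delta)$. All statements below are for $n$ large, depending on $b$ and the hyperprior. Constants $c,C$ without a subscript depend only on $(a,\lambda)$.

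Let $\mu$ be the law of the standardization of $\min(V,L\sqrt a/2)$, where $V\sim\mathrm{Gamma}(a,1)$. It is supported in $[-L,L]$. On $\Omega_n^b$, define $x_i$ by applying the $\mathrm{Gamma}(\alpha,1)$ distribution function to $v_{ik_*}$, followed by the quantile function of $\mu$. Thus $x\sim\mu^n$ is a bounded, standardized version of $v_{k_*}$.

Put $\beta=\sqrt{2/(nb)}$. For $y\in[-L,L]^n$, let
$$H^y=\tfrac12\lambda\beta\,yy^\top,\qquad M_y(G)=\beta\,y^\top\Lambda(G)y\ge0.$$
We write $H=H^x$ and $M=M_x$. The overlap $M$ measures how much of the missing community a configuration contains.

We compare $\mathbb P$ with two laws under which $x\sim\mu^n$ is independent of a prior draw $G$:

- under $\mathbb Q_0$, the count $A_{ij}$ has mean $\Lambda(G)_{ij}$;
- under $\mathbb Q$, it has mean $\Lambda(G)_{ij}(1+H_{ij})$.

In both cases the counts are independent Poisson variables, and $Z$ has its usual conditional law given $(G,A)$. The density of $\mathbb Q$ with respect to $\mathbb Q_0$ is $\mathcal L_x(A,G)$, where
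$$\mathcal L_y(A,G)=e^{-\lambda M_y(G)/2}\prod_{i,j}(1+H^y_{ij})^{A_{ij}}.\tag{1}$$
Hence the conditional law of $(G,Z)$ given $(A,x)$ under $\mathbb Q$ is
$$\nu=\frac{e^{-\lambda M/2}\,\pi_A}{\mathcal Z},\qquad\mathcal Z=\int e^{-\lambda M/2}d\pi_A\le1.\tag{2}$$

Let $\mathcal D$ be the event, determined by $(A,x)$, that
$$\sum_{i,j}|A_{ij}-b|\le\delta_1bn^2,\qquad\operatorname{tr}A\le(2+2/a)bn,\qquad\beta x^\top Ax\le(\lambda+\omega)n,$$
$$\big||x|^2-n\big|\le\omega n,\qquad\Big|\sum_ix_i\Big|\le\omega n.$$
On $\mathcal D$, the product in (1) with $y=x$ is at most $\exp(\lambda\beta x^\top Ax/2)\le e^n$.

### 4.2 The barrier

The first proposition says that the true model is close to the tilted one on the exponential scale.

**Proposition 4.1.** *There is an event $\Omega_n'\subset\Omega_n^b\cap\mathcal D$ with $\mathbb P(\Omega_n^b\setminus\Omega_n')\to0$ such that, for every measurable $S$,*
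$$\mathbb P\big(\Omega_n',\,(G^\circ,x,A)\in S\big)\le e^{\varepsilon^6n}\,\mathbb Q\big((G,x,A)\in S\big).$$

The second is the central estimate. By (2), the posterior rewards overlap at rate $\lambda/2$ relative to $\nu$. Under $\nu$, a small overlap costs a rate close to $1/2$, whatever the other communities do.

**Proposition 4.2.** *There is an event $\mathcal R\subset\mathcal D$, determined by $(A,x)$, such that*
$$\mathbb Q(\mathcal D\setminus\mathcal R)\le e^{-\varepsilon^5n},\qquad\mathbb Q\big(\mathcal R,\,M(G)\ge\varepsilon n\big)\le e^{-(1-\iota)\varepsilon n/2}.$$

The posterior nevertheless lies on the far side of this barrier.

**Proposition 4.3.** $\mathbb E\big[\mathbb 1_{\Omega_n'}\,\pi_A(M<\varepsilon n)\big]\le e^{-\varepsilon^4n}$.

Finally, the overlap can be read from the partition alone. For a community with $d_k\ge1$ interactions, let $S_k$ and $S_k'$ be the sums of $x$ over the sources and over the targets of these interactions. Put
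$$\widehat M(Z)=\beta\sum_{k:\,d_k\ge1}S_kS_k'/d_k.$$

**Proposition 4.4.** *Reassigning one interaction changes $\widehat M$ by at most $6L^2\beta$. Moreover,*
$$\mathbb Q_0\big(\mathcal D,\ |\widehat M-M|>\iota\max(M,\varepsilon n)\big)\le Ce^{-3n}.$$

## 5 Discussion

Exactness and a polynomial cost per iteration cannot be upgraded to polynomial mixing for this family of samplers, even under correct specification.

The result has limits. It concerns counts, not binary edges. Its constants are not explicit. The event $\Omega_n$ requires a large total weight spread over many communities, so the theorem says nothing about the particular experiments of Ayed and Caron. The slow starting points depend on the truth, and we do not prove a bound from a start that is independent of the data. Nor do we rule out non-local algorithms. For those, the missing community lies in the regime conjectured to be computationally hard in the rank-one model (Lelarge and Miolane, 2019, Conjecture 10).

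For $\sigma<0$ there are finitely many communities, so $\Omega_n$ eventually fails and this obstruction disappears. Whether the sampler then mixes in polynomial time is not settled here.

## References

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52.

Ayed, F. and Caron, F. (2019). Nonnegative Bayesian nonparametric factor models with completely random measures for community detection. arXiv:1902.10693.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Ball, B., Karrer, B. and Newman, M. (2011). Efficient and principled method for detecting communities in networks. *Phys. Rev. E* 84.

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. arXiv:2205.09727.

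Bandeira, A., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381.

Ben Arous, G., Wein, A. and Zadik, I. (2023). Free energy wells and overlap gap property in sparse PCA. *Comm. Pure Appl. Math.* 76.

Benaych-Georges, F. and Nadakuditi, R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

Franz, S. and Parisi, G. (1995). Recipes for metastable states in spin glasses. *J. Physique I* 5.

Franzolini, B. and Gaffi, F. (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57.

Jerrum, M. (1992). Large cliques elude the Metropolis process. *Random Structures Algorithms* 3.

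Jonasson, J. (2017). Slow mixing for latent Dirichlet allocation. *Statist. Probab. Lett.* 129.

Le, C., Levina, E. and Vershynin, R. (2015). Sparse random graphs: regularization and concentration of the Laplacian. arXiv:1502.03049.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173. Numbering as in arXiv:1611.03888.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2017). Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *J. Stat. Mech.*

Mossel, E. and Vigoda, E. (2006). Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. *Ann. Appl. Probab.* 16.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. *ICML*.

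Woodard, D. and Rosenthal, J. (2013). Convergence rate of Markov chain methods for genomic motif discovery. *Ann. Statist.* 41.

Zhou, M. (2015). Infinite edge partition models for overlapping community detection and link prediction. *AISTATS*.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$$\|E\|_{\infty\to1}=\max_{y,y'\in\{\pm1\}^n}y^\top Ey',\qquad E^{\rm s}=\beta(E+E^\top)/2.$$
A subscript $J$ denotes restriction to the coordinates in $J$. A GOE matrix of order $m$ has variances $1/m$ off the diagonal and $2/m$ on it.

### A.1 Technical lemmas

**Lemma A.1** (Le et al., 2015, Theorem 4.5). *For every $n\times n$ matrix $E$, there is a set $J$ with $|J|\ge(1-\gamma)n$ and $\|E_J\|\le4\|E\|_{\infty\to1}/(\gamma n)$.*

**Lemma A.2** (Oliveira, 2013, Theorem 3.1). *Let $\Xi$ be an $m\times d$ matrix with i.i.d. rows whose second moment matrix is $I$. Suppose every unit linear form of a row has fourth moment at most $h^2$, where $h>1$. With probability at least $1-2e^{-t}$,*
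$$\Xi^\top\Xi\succeq m\Big(1-7h\sqrt{(d+2t)/m}\Big)I.$$

**Lemma A.3** (Lelarge and Miolane, 2019, Theorem 1). *Let $x\sim\mu^n$, let $W$ be an independent GOE matrix, and put*
$$F=\log\int\exp\Big(\frac\lambda2y^\top\Big(\frac\lambda nxx^\top+W\Big)y-\frac{\lambda^2|y|^4}{4n}\Big)\mu^n(dy).$$
*Then $\mathbb EF/n\to\sup_{u\ge0}\{\psi_\mu(u)-u^2/(4\lambda^2)\}$.*

The original statement is in terms of mutual information and omits the diagonal, which changes $\mathbb EF$ by $O(\sqrt n)$.

**Lemma A.4.** *Let $W$ be a GOE matrix of order $m$, and let $\eta\in(0,1/2)$. There are $z\in(2,3)$ and $c_\eta>0$ such that the following holds for large $m$ and every deterministic $X\succeq0$ of rank at most $m^{4/5}$. If $\Pi$ is the spectral projector of $X+W$ on $(-\infty,z]$, then with probability at least $1-e^{-c_\eta m}$,*
$$\|W\|\le z,\qquad\|\Pi X\Pi\|\le1+\eta.$$

*Proof.* Put $t=1+\eta/2$ and choose $2<z<t+1/t$. Write $X=UDU^\top$, where $U$ is an isometry onto the range of $X$. Let $P_j$ be the orthonormal polynomials of the semicircle law, so that $P_{-1}=0$, $P_0=1$ and $uP_j(u)=P_{j+1}(u)+P_{j-1}(u)$.

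Fix an integer $k$ and $h\in(0,1)$. With probability at least $1-e^{-c_{z,k,h}m}$,
$$\|W\|\le z,\qquad\|U^\top P_i(W)P_j(W)U-\delta_{ij}I\|\le h\quad(i,j\le k+1).$$
Indeed, the norm and the spectral measure of $W$ concentrate at exponential rate. Given the eigenvalues, each fixed quadratic form is a Lipschitz function of a uniform point on the sphere. A net of the unit sphere of the range of $X$ has $e^{o(m)}$ points.

Split $D=\mathrm{diag}(D_1,D_2)$ and $U=(U_1,U_2)$, with $D_1\succeq tI$ and $D_2\prec tI$. Set
$$\Phi=\sum_{j=0}^kP_j(W)U_1D_1^{-j},\qquad\Theta=D_1+D_1^{-1}.$$
The recursion gives $(X+W)\Phi-\Phi\Theta=E$, where
$$E=XU\sum_{j=1}^kU^\top P_j(W)U_1D_1^{-j}+P_{k+1}(W)U_1D_1^{-k}-P_k(W)U_1D_1^{-k-1}.$$
Since $X+W\succeq-zI$, we have $\|\Pi(X+W)\|\le z$, and hence $\|\Pi X\|\le6$. So $\|\Pi E\|\le6kh+4t^{-k}$. Also
$$\|\Pi\Phi\Theta\|\le z\|\Pi\Phi\|+\|\Pi E\|\le\frac z{t+1/t}\|\Pi\Phi\Theta\|+\|\Pi E\|.$$
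Thus $\|\Pi\Phi\Theta\|\le C_\eta(kh+t^{-k})$.

For a unit vector $w=(w_1,w_2)$, write
$$UD^{1/2}w-\Phi(I-D_1^{-2})D_1^{1/2}w_1=\sum_{j=0}^kP_j(W)Ug_j.$$
An eigenvalue $\varrho<t$ contributes $\varrho$ times its squared coordinate to $\sum_j|g_j|^2$. For $\varrho\ge t$, the factor is at most
$$\varrho^{-3}+\varrho(1-\varrho^{-2})^2\sum_{j\ge1}\varrho^{-2j}=\varrho^{-1}.$$
So $\sum_j|g_j|^2\le t$. Since $\|\Theta^{-1}(I-D_1^{-2})D_1^{1/2}\|\le1$, we obtain
$$|\Pi UD^{1/2}w|\le\sqrt{t(1+(k+1)h)}+C_\eta(kh+t^{-k}).$$
Choose $k$ large and then $h$ small. ∎

**Lemma A.5.** *Put $p_k=\alpha^2r_k/b$ and $\Lambda=\Lambda(G)$. There are $\alpha_0,C_1>0$, depending only on $a$, such that the event $\mathcal G$ defined by*
$$\sum_{i,j}|\Lambda_{ij}-b|\le2\delta_1bn^2,\qquad\operatorname{tr}\Lambda\le C_1bn,\qquad\alpha\ge\alpha_0,\qquad\sum_kp_k\le C_1$$
*satisfies $\mathbb Q_0(\mathcal D\setminus\mathcal G)\le Ce^{-3n}$. Consequently $\mathbb Q(\mathcal D\setminus\mathcal G)\le Ce^{-2n}$.*

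*Proof.* Work under $\mathbb Q_0$. Suppose $\Delta=\sum|\Lambda_{ij}-b|>2\delta_1bn^2$. Given $G$, the sum $\sum\mathrm{sign}(\Lambda_{ij}-b)(A_{ij}-b)$ has mean $\Delta$ and variance at most $\Delta/\delta_1$. On $\mathcal D$ it is at most $\Delta/2$, which has probability at most $e^{-c\delta_1^2n^2}$ by Bernstein's inequality. The trace bound follows from the Poisson lower tail.

Let $m_k=r_k(\sum_iv_{ik})^2$ and $\varphi_k=v_k/\sum_iv_{ik}$. The first two bounds give $bn^2/2\le\sum m_k\le2bn^2$ and $\sum m_k|\varphi_k|^2\le Cbn$. So the communities with $|\varphi_k|^2\le C'/n$ carry at least half of $\sum m_k$.

Given $\theta$ and $(m_k)$, each $\varphi_k$ is Dirichlet$(\alpha,\dots,\alpha)$. If $|\varphi|^2\le C'/n$, then at least $j=\lceil n/(4C')\rceil$ coordinates of $\varphi$ are at least $1/(2n)$. Now
$$\mathbb E[\varphi_1\cdots\varphi_j]=\frac{\alpha^j}{n\alpha(n\alpha+1)\cdots(n\alpha+j-1)}\le\frac{\alpha^{j-1}}{n\,(j-1)!}.$$
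A union bound and Markov's inequality bound $\mathbb Q_0(|\varphi|^2\le C'/n\mid\theta)$ by $2^{n+1}(C\alpha)^{j-1}$. This is at most $e^{-3n}$ if $\alpha<\alpha_0$ and $\alpha_0$ is small. Markov's inequality for the weighted fraction of such communities then excludes $\alpha<\alpha_0$, up to probability $2e^{-3n}$.

If $\alpha\ge\alpha_0$ and $c$ is small, then $\sum_iv_{ik}<cn\alpha$ has probability at most $(ec)^{n\alpha}\le e^{-3n}$. Except with probability $2e^{-3n}$, such communities carry less than half of $R$. Then $2bn^2\ge c^2n^2\alpha^2R/2$, which bounds $\sum p_k$.

The last claim follows because $d\mathbb Q/d\mathbb Q_0\le e^n$ on $\mathcal D$. ∎

**Lemma A.6.** *Put $X=\beta\Lambda(G)$ and $Y=A^{\rm s}-\lambda xx^\top/n$. Under $\mathbb Q$ one can construct a GOE matrix $W$, independent of $(G,x)$, such that*
$$\mathbb Q\big(\mathcal G,\ \|Y-X-W\|_{\infty\to1}>\zeta n\big)\le2e^{-n}.$$

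*Proof.* Put $\widetilde\Lambda_{ij}=\Lambda_{ij}(1+H_{ij})$. Write $A_{ij}=N_{ij}(\widetilde\Lambda_{ij})$, with independent unit Poisson processes $N_{ij}$. Couple each $N_{ij}(b)$ with a standard normal $g_{ij}$ through quantiles, and let $W=(\sqrt b\,g)^{\rm s}$. Then $(A-\widetilde\Lambda)/\sqrt b-g=e+e'$, where
$$e_{ij}=\frac{A_{ij}-N_{ij}(b)-(\widetilde\Lambda_{ij}-b)}{\sqrt b},\qquad e'_{ij}=\frac{N_{ij}(b)-b}{\sqrt b}-g_{ij}.$$
Given $(G,x)$, each array has independent centered entries. For $|t|$ small, depending on $b$, their log moment generating functions are at most $t^2|\widetilde\Lambda_{ij}-b|/b$ and $t^2\mathbb Ee_{11}'^2$ respectively.

On $\mathcal G$, the first coefficients sum to at most $3\delta_1n^2$. By the central limit theorem, $\mathbb Ee_{11}'^2\le3\delta_1$ when $b$ is large. Apply Chernoff's bound with $t=24/(\zeta\sqrt n)$ and sum over the $4^n$ pairs of sign vectors. Since $\delta_1\ll\zeta^2$, each of $\|e\|_{\infty\to1}$ and $\|e'\|_{\infty\to1}$ is at most $\zeta n^{3/2}/6$, except with probability $e^{-n}$. Hence $\|(A-\widetilde\Lambda)^{\rm s}-W\|_{\infty\to1}\le\zeta n/2$.

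The remaining part of $Y-X-W$ has entries $\beta(\Lambda_{ij}-b)H_{ij}$. Their absolute values sum to at most $2\delta_1L^2n\le\zeta n/2$. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 4.1.** Condition on $\theta$ and the weights, and integrate over them at the end by dominated convergence. Write
$$r=r_{k_*},\quad v=v_{k_*},\quad B=\alpha^2R,\quad\ell=r\sqrt{2n/R},\quad\xi_i=(v_i-\alpha)/\sqrt\alpha.$$
Let $G'$ be $G$ with community $k_*$ deleted, and put $u_{ij}=\Lambda(G')_{ij}/B$. We write $o_\delta(1)$ for a quantity that tends to zero with $\delta$, for fixed $\varepsilon$ and uniformly in $b$.

*Moments.* We have $u_{ij}=\sum_{k\ne k_*}q_kv_{ik}v_{jk}/\alpha^2$, with $q_k=r_k/R\le\delta$ and $\sum_{k\ne k_*}q_k\to1$. The Marcinkiewicz–Zygmund inequality gives $\|u_{ij}-1\|_{L^p}\le C_p\sqrt\delta+o(1)$ for $i\ne j$.

For any $i,j$, the Laplace transform $\phi$ of $v_{ik}v_{jk}/\alpha^2$ is log-convex and satisfies $\phi(t)\le Ct^{-a/8}$. Put $\delta_0=a/1000$. Since $q_k\le\delta_0$,
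$$\mathbb Ee^{-tu_{ij}}=\prod_{k\neq k_*}\phi(tq_k)\le\phi(t\delta_0)^{1/(2\delta_0)}.$$
Therefore $\mathbb Eu_{ij}^{-p}\le C$ for $0\le p\le60$. The quantile coupling gives $\|x_i-\xi_i\|_{L^{16}}\le e^{-cL}+o_\delta(1)$.

*Likelihood.* Let $\Lambda=\Lambda(G)$ and $\widetilde\Lambda_{ij}=\Lambda(G^\circ)_{ij}(1+H_{ij})$. We have the identity
$$rv_iv_j=r\alpha\xi_i\xi_j+B(h_i+h_j).$$
The weight outside the rescaled communities tends to zero. It follows that
$$\sqrt{2n/B}\,(\Lambda-\widetilde\Lambda)_{ij}=\ell\xi_i\xi_j-\lambda\sqrt{B/b}\,u_{ij}x_ix_j+\ell(1-u_{ij})\big(\alpha+\sqrt\alpha(\xi_i+\xi_j)\big)+o(1),$$
with a remainder that tends to zero in every $L^p$. Also $\widetilde\Lambda_{ij}\ge Bu_{ij}/2$.

By Hölder's inequality, the mean of $\chi=\sum_{i,j}(\Lambda-\widetilde\Lambda)_{ij}^2/\widetilde\Lambda_{ij}$ is at most $(Ce^{-cL}+o_\delta(1)+o(1))n$. Terms on disjoint pairs of nodes are independent, so $\chi/n$ has variance $O(1/n)$. Thus $\chi\le\varepsilon^6n/4$ with probability tending to one.

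Given $G$, the likelihood ratio of Poisson$(\Lambda)$ to Poisson$(\widetilde\Lambda)$ has mean $e^\chi$ under the former law. So it is at most $e^{\varepsilon^6n/2}$ with probability tending to one.

*Prior.* The weight $r$ lies in a deterministic interval $I_n=[c_bn^{-1/2},C_bn^{-1/2}]$, and $\rho(I_n)\le n$ with probability tending to one. By the Mecke formula, the law of $(G',r)$ given $\theta$, restricted to $\Omega_n^b$, is dominated by the prior times $\rho|_{I_n}$.

Given the weights and $v$, the rescaling changes the law of the other affiliations by the density $\prod(1+h_i)^{-\alpha}e^{h_iv_{ik}}$, where the product is over the rescaled entries. This density is $e^{o(n)}$ when $v$ and these entries are all at most $\log^2n$, an event of probability tending to one. Finally $x\sim\mu^n$ whatever $\theta$ is. Multiplying the bounds gives the claimed domination.

*The event $\mathcal D$.* For $i\ne j$ we have $\mathbb E|A_{ij}-b|\le\sqrt{2b}+\mathbb E|\Lambda_{ij}-b|=b\,o_\delta(1)$. Also $\mathbb EA_{ii}=B(1+1/\alpha)$. The law of large numbers gives every condition except the one on $x^\top Ax$.

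For that condition, $x$ is centered and independent of the other affiliations, so $\beta x^\top\Lambda(G')x=O_{\mathbb P}(\sqrt n)$. A variance computation gives $\beta x^\top(A-\Lambda)x=O_{\mathbb P}(\sqrt n)$. The remaining term satisfies
$$\beta r(x^\top v)^2/n=\ell\sqrt{B/b}\,(\mathbb Ex_1\xi_1)^2+o_{\mathbb P}(1)\le\lambda+\omega/2+o_{\mathbb P}(1).$$
Let $\Omega_n'$ be the intersection of $\Omega_n^b$, $\mathcal D$ and the events above. ∎

**Proof of Proposition 4.2.** Use $X,Y,W$ from Lemma A.6. Let $\eta$ be a small absolute multiple of $\iota$, and take $z$ from Lemma A.4. Fix $2<z_1<z_2<z$. Then $\|W\|\le z_1$ except with probability $e^{-cn}$.

Let $\mathcal J$ be the family of sets $J$ with $|J|\ge(1-\gamma)n$. It has at most $\exp(\varepsilon^{5.5}n)$ members.

*Step 1: the event $\mathcal R$.* Let $\mathcal R$ be the event that $\mathcal D$ holds and there exist symmetric matrices $X^*\succeq0$ and $W^*$ with
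$$\|Y-X^*-W^*\|_{\infty\to1}\le\zeta n,\qquad\|W^*\|\le3,\qquad x^\top W^*x\ge-\omega n,$$
$$|x_J-\Pi_J^*x_J|\le\omega\sqrt n\quad\text{for all }J\in\mathcal J.$$
Here $\Pi_J^*$ is the spectral projector of $(X^*+W^*)_J$ on $(-\infty,z_2]$. The event depends only on $(A,x)$. It is analytic, hence universally measurable.

Try $X^*=X$ and $W^*=W$. On $\mathcal G\cap\{\|W\|\le z_1\}$, Weyl's inequality shows that $I-\Pi_J^*$ has rank at most $\operatorname{tr}X/(z_2-z_1)=O(\sqrt n)$. This projector is independent of $x$. By Hoeffding's inequality and a net, the last condition fails for a given $J$ with probability at most $\exp(-\omega^2n/(8L^2)+o(n))$. The condition on $x^\top Wx$ fails on $\mathcal D$ with probability at most $e^{-\omega^2n/16}$.

Since $\omega^2/L^2=\varepsilon^{4.5}$, a union bound and Lemmas A.5 and A.6 give $\mathbb Q(\mathcal D\setminus\mathcal R)\le e^{-\varepsilon^5n}$.

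*Step 2: reduction to low rank.* Condition on $\theta$ and the weights, with $\alpha\ge\alpha_0$ and $\sum p_k\le C_1$. Put $\xi_k=(v_k-\alpha\mathbf 1)/\sqrt\alpha$. The coordinates of these vectors satisfy
$$\log\mathbb Ee^{t\xi}\le\frac{t^2}{2(1-|t|/\sqrt{\alpha_0})}\qquad(|t|<\sqrt{\alpha_0}).\tag{3}$$
Call $k$ *light* if $p_k<n^{-3/4}$. At most $C_1n^{3/4}$ communities are not light. Obtain $X^\circ\succeq0$ from $X$ by replacing each light $v_k$ by the weighted mean $\bar v$ of the light vectors. Then
$$0\preceq X-X^\circ=\beta\sum_{\rm light}r_k(v_k-\bar v)(v_k-\bar v)^\top\preceq\frac{\beta b}\alpha\sum_{\rm light}p_k\xi_k\xi_k^\top.$$

Divide the light communities into $O(n^{3/4})$ groups, each of total $p$-weight at most $2n^{-3/4}$. Fix $y\in\{\pm1\}^n$, and let $T_g^2$ be the weighted average of $(y^\top\xi_k)^2$ over group $g$. The function $u\mapsto\cosh(t\sqrt u)$ is convex, so (3) gives $\mathbb E\cosh(tT_g)\le e^{nt^2}$ for $|t|\le c$.

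The independent variables $U_g=\min(T_g^2/n,T_g)$ therefore have tails at most $2e^{-cu}$. Their sum is at most $Cn$, except with probability $e^{-3n}$. Since $T_g^2\le nU_g+U_g^2$, this gives $\sum_{\rm light}p_k(y^\top\xi_k)^2\le Cn^{5/4}$. After a union bound over $y$, except with probability $e^{-n}$,
$$\|X-X^\circ\|_{\infty\to1}=O(n^{3/4})\le\zeta n.\tag{4}$$

*Step 3: a deterministic inequality.* Let $\Pi_J$ be the spectral projector of $(X^\circ+W)_J$ on $(-\infty,z_J]$, where $z_J=z\sqrt{|J|/n}\ge z_2+c$. Suppose that $\mathcal R$ and (4) hold, that $\|W\|\le z_1$, and that $\|Y-X-W\|_{\infty\to1}\le\zeta n$. We claim that, for some $J\in\mathcal J$,
$$M(G)\le x_J^\top\Pi_JX^\circ_J\Pi_Jx_J+C\omega n.\tag{5}$$

By Lemma A.1, there is $J\in\mathcal J$ with
$$\|(X^\circ+W-X^*-W^*)_J\|\le12\zeta/\gamma\le\omega.$$
Let $y=\Pi_J^*x_J$, extended by zeros. Then $|x-y|\le2\omega\sqrt n$. On $\mathcal D$ we have $x^\top Yx\le3\omega n$. Consequently
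$$\begin{aligned}M(G)=x^\top Xx&\le x^\top Yx-x^\top Wx+L^2\zeta n\\&\le x^\top(W^*-W)x+5\omega n\\&\le y^\top(W^*-W)y+C\omega n\\&\le y^\top X^\circ y+C'\omega n.\end{aligned}$$
The last line uses the choice of $J$ and $X^*\succeq0$.

The Davis–Kahan theorem gives $\|(I-\Pi_J)\Pi_J^*\|\le\omega/(z_J-z_2)$. Hence $|y-\Pi_Jx_J|\le C\omega\sqrt n$. On the ranges of their respective projectors, $(X^*+W^*)_J$ and $(X^\circ+W)_J$ have norm at most $3$. So $|X^\circ_Jy|\le7|y|$ and $\|X^\circ_J\Pi_J\|\le6$. We may therefore replace $y$ by $\Pi_Jx_J$ in $y^\top X^\circ y$ at a cost $C\omega n$, which proves (5).

*Step 4: the cost of an overlap.* Fix $J$. Condition also on $x$, with $|x|^2\le(1+\omega)n$ and $|\sum x_i|\le\omega n$.

Let $\Xi'$ have as columns the restrictions to $J$ of the non-light $\xi_k$ and, if there are light communities, of
$$\sum_{\rm light}p_k\xi_k\Big/\Big(\sum_{\rm light}p_k^2\Big)^{1/2}.$$
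Put $\Xi=(\mathbf 1,\Xi')$. It has $d=O(n^{3/4})$ columns, and its column space $\mathcal U$ contains the range of $X^\circ_J$. Let $\mathcal V$ be the range of $I-\Pi_J$.

Apply Lemma A.2 to $\Xi$, and Lemma A.4 to $\sqrt{n/|J|}\,(X^\circ+W)_J$. Except with probability $e^{-cn}$,
$$\Xi^\top\Xi\succeq(1-\eta)nI,\qquad\dim\mathcal V\le d,\qquad\|\Pi_JX^\circ_J\Pi_J\|\le1+\eta.$$
The range of $\Pi_JX^\circ_J\Pi_J$ lies in $\mathcal U+\mathcal V$, and $|\sum_{i\in J}x_i|\le2\omega n$. Therefore
$$x_J^\top\Pi_JX_J^\circ\Pi_Jx_J\le(1+\eta)(V_1+V_2+8\omega^2n),\qquad V_1=\frac{|\Xi'^\top x_J|^2}{(1-\eta)n},\tag{6}$$
where $V_2$ is the squared norm of the projection of $x_J$ on $(\mathcal U+\mathcal V)\ominus\mathcal U$.

Let $0\le u\le2\varepsilon n$, and let $w$ be a unit vector. Apply (3) and Chernoff's bound with $t=\sqrt{u/n}$. Since $tL\le2\varepsilon^{1/4}$, the event $w^\top\Xi'^\top x_J\ge\sqrt{nu}$ has probability at most $e^{-(1-\eta)u/2}$. An $\eta$-net has $e^{o(n)}$ points. So, for an absolute constant $C_0$,
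$$\mathbb Q(V_1\ge u)\le\exp\big(-(1-C_0\eta)u/2+o(n)\big).$$

Given $G$, the law of $W_J$ is invariant under rotations that fix $\mathcal U$ pointwise, and these rotations fix $X^\circ_J$. Hence, given its dimension, $(\mathcal U+\mathcal V)\ominus\mathcal U$ is uniformly distributed in $\mathcal U^\perp$. A uniform unit vector in $\mathbb R^m$ has a given coordinate above $t$ with probability at most $e^{-mt^2/2}$. With an $\eta$-net, this gives the same tail bound for $V_2$ on $\{\dim\mathcal V\le d\}$, conditionally on $G$.

Summing over the integer part of $V_1$ gives the same bound for $V_1+V_2$. Now combine (5) and (6), and sum over $J$. After enlarging $C_0$,
$$\mathbb Q(\mathcal R,\,M\ge\varepsilon n)\le|\mathcal J|\Big(e^{-cn}+e^{-(1-C_0\eta)(\varepsilon-C\omega)n/2+o(n)}\Big).$$
Take $\eta=\iota/(2C_0)$ and then $\varepsilon$ small. ∎

**Proof of Proposition 4.3.** Let $\mathcal L(A,G)=\int\mathcal L_y(A,G)\,\mu^n(dy)$. Under $\mathbb Q$, on $\mathcal D$ and the good event of Lemma A.6, we use $\log(1+h)\ge h-h^2/2-|h|^3$ in (1). Uniformly in $y\in[-L,L]^n$,
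$$\begin{aligned}\log\mathcal L_y(A,G)&\ge\frac\lambda2y^\top(A^{\rm s}-X)y-\frac12\sum_{i,j}A_{ij}(H^y_{ij})^2-O(\sqrt n)\\&\ge\frac\lambda2y^\top\Big(\frac\lambda nxx^\top+W\Big)y-\frac{\lambda^2|y|^4}{4n}-(L^2\zeta+L^4\delta_1)n-O(\sqrt n).\end{aligned}$$
Thus $\log\mathcal L(A,G)\ge F-fn/10$, with $F$ as in Lemma A.3.

Relative entropy is lower semicontinuous, so $\psi_\mu(s)\ge\psi_a(s)-f/10$ when $\varepsilon$ is small. Lemma A.3 then gives $\mathbb EF\ge0.8fn$.

As a function of the standard normal variables in $W$, the quantity $F$ is $CL^2\sqrt n$-Lipschitz. Changing one $x_i$ changes it by at most $2L^4$. Gaussian concentration and the bounded differences inequality bound the probability of a deviation $fn/10$ by $2e^{-cn/L^8}$. Hence
$$\mathbb Q\big(\mathcal D,\ \mathcal L(A,G)<e^{fn/2}\big)\le e^{-\varepsilon^3n}.\tag{7}$$

Draw $\widetilde G$ from $\pi_A$, conditionally independently of everything else given $A$. Under $\mathbb Q$, given $(A,G,\widetilde G)$, the vector $x$ has density $\mathcal L_y(A,G)/\mathcal L(A,G)$ with respect to $\mu^n$. If $M_y(\widetilde G)<\varepsilon n$, then (1) and $M_y(G)\ge0$ give $\mathcal L_y(A,G)\le e^{\varepsilon n}\mathcal L_y(A,\widetilde G)$. So
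$$\mathbb Q\big(M(\widetilde G)<\varepsilon n\mid A,G,\widetilde G\big)\le e^{\varepsilon n}\,\frac{\mathcal L(A,\widetilde G)}{\mathcal L(A,G)}.$$
With (7), this yields
$$\mathbb Q\big(\mathcal D,\ M(\widetilde G)<\varepsilon n,\ \mathcal L(A,\widetilde G)\le e^{fn/4}\big)\le2e^{-\varepsilon^3n}.$$
Proposition 4.1 transfers this bound to $\mathbb P$ on $\Omega_n'$, with a factor $e^{\varepsilon^6n}$.

Under $\mathbb P$, the pair $(A,\widetilde G)$ has the same law as $(A,G)$, so $\mathbb E\mathcal L(A,\widetilde G)=1$. The event $\mathcal L(A,\widetilde G)>e^{fn/4}$ therefore has probability at most $e^{-fn/4}$. Adding the two bounds proves the claim. ∎

**Proof of Proposition 4.4.** On the cone $|S|,|S'|\le Ld$, the partial derivatives of $SS'/d$ are bounded by $L$, $L$ and $L^2$. Adding or removing one interaction therefore changes a summand by at most $3L^2$. This proves the first claim.

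For the second claim, work under $\mathbb Q_0$. Constants $c_\bullet,C_\bullet$ may depend on all the fixed parameters.

*The number $K_n$ of active communities.* By (A1), $\tau\le n^{3/2}$ except with probability $e^{-c_\bullet n^{3/2}}$. Condition on such a $\theta$, with $\alpha\ge\alpha_0$. The $p_k$ form a Poisson process with intensity $g(p)\propto p^{-1-\sigma}e^{-\tau bp/\alpha^2}$.

Put $p_0=n^{-3/2}$ and $N=\int_{p_0}^{2p_0}g$. Comparing $g(p)$ with the values of $g$ on $[p_0,2p_0]$ gives
$$g(p)\le C_\bullet Np_0^{\sigma_1}p^{-1-\sigma_1}\qquad(p\le p_0).$$
If $N\ge2C_1n^{3/2}$, then $\sum p_k\le C_1$ has probability at most $e^{-N/8}$. Otherwise, the number of active communities with $p_k<p_0$ is Poisson with mean at most
$$\int_0^{p_0}\min(1,C_\bullet n^2p)\,g(p)\,dp\le C_\bullet n^{(3+\sigma_1)/2}.$$
On $\mathcal G$ there are at most $C_1n^{3/2}$ other communities. Thus $K_n\le C_\bullet n^{(3+\sigma_1)/2}$ on $\mathcal G$, except with probability $e^{-c_\bullet n^{3/2}}$.

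*Concentration.* Condition on $(G,x)$, and use $m_k,\varphi_k$ from the proof of Lemma A.5. The $d_k$ are independent Poisson$(m_k)$ variables. Given them, all sources and targets in community $k$ are independent with law $\varphi_k$.

Put $\bar x_k=x^\top\varphi_k$, so that $M=\beta\sum m_k\bar x_k^2$. Write $S_k=d_k\bar x_k+\sqrt{d_k}\,e_k$ and $S'_k=d_k\bar x_k+\sqrt{d_k}\,e'_k$. Then
$$\widehat M/\beta=\sum d_k\bar x_k^2+\sum\sqrt{d_k}\,\bar x_k(e_k+e_k')+\sum e_ke_k'.$$
Let $u=\max(M,\varepsilon n)/\beta$, so that $u\ge c_\bullet n^{3/2}$. We bound the three sums in turn.

- By Bernstein's inequality, the first sum is within $\iota u/3$ of $M/\beta$, except with probability $2e^{-c_\bullet u}$.
- Given $(d_k)$, the $e_k,e_k'$ are independent and sub-Gaussian with variance proxy $L^2$. When the first sum is at most $2u$, the second exceeds $\iota u/3$ in absolute value with probability at most $2e^{-c_\bullet u}$.
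- We have $\mathbb Ee^{te_ke_k'}\le e^{t^2L^4}$ for $t^2L^4\le1/2$. So the third sum exceeds $\iota u/3$ in absolute value with probability at most $2\exp(-c_\bullet\min(u,u^2/K_n))$.

Since $\sigma_1<1$, all these exponents grow faster than $n$. Lemma A.5 completes the proof. ∎

### A.3 Proofs of Section 3

**Proof of Theorem 3.1.** Let $B_n=\{\widehat M\le(1+\iota)\varepsilon n\}$. Call a state *exceptional* if it belongs to
$$\mathcal S=\{\varepsilon n\le M\le(1+4\iota)\varepsilon n\}\cup\{|\widehat M-M|>\iota\max(M,\varepsilon n)\}.$$
Every other state is of one of two types:

- *low*, with $M<\varepsilon n$ and $\widehat M\le(1+\iota)\varepsilon n$;
- *high*, with $M>(1+4\iota)\varepsilon n$ and $\widehat M>(1+2\iota)\varepsilon n$.

A move that fixes $G$ fixes $M$. By Proposition 4.4, a move that reassigns at most $c_*n^{3/2}$ interactions changes $\widehat M$ by at most $\iota\varepsilon n$, if $c_*$ is small. So no allowed move goes directly from a low state to a high state.

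By (1) and (2), for any set $S$ of states, possibly depending on $(A,x)$,
$$\mathbb E_{\mathbb Q}\Big[\mathbb 1_{\mathcal R}\frac{\pi_A(S)}{\mathcal Z}\Big]=\mathbb E_{\mathbb Q}\big[\mathbb 1_{\mathcal R}\mathbb 1_Se^{\lambda M/2}\big]\le e^n\,\mathbb Q_0(\mathcal D\cap S).\tag{8}$$
For the first part of $\mathcal S$, use the middle expression and Proposition 4.2. For the second part, use the last expression and Proposition 4.4. As $\lambda=1-10\iota$,
$$\mathbb E_{\mathbb Q}\Big[\mathbb 1_{\mathcal R}\frac{\pi_A(\mathcal S)}{\mathcal Z}\Big]\le e^{[\lambda(1+4\iota)-(1-\iota)]\varepsilon n/2}+Ce^{-2n}\le e^{-2\iota\varepsilon n}.$$
Set $\Delta=\nu(M\ge\varepsilon n)+\pi_A(\mathcal S)/\mathcal Z$. With Proposition 4.2 again,
$$\mathbb E_{\mathbb Q}[\mathbb 1_{\mathcal R}\Delta]\le2e^{-2\iota\varepsilon n}.\tag{9}$$

Start a local sampler from $\nu$. Since $\nu\le\pi_A/\mathcal Z$ and each move preserves the posterior, the law at every time is at most $\pi_A/\mathcal Z$. To leave $B_n$, the chain must either start with $M\ge\varepsilon n$ or visit $\mathcal S$. Hence
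$$\Pr_\nu(\text{outside }B_n\text{ at some time}\le t)\le(t+1)\Delta.\tag{10}$$

Taking $S$ to be the whole space in (8) gives $\mathbb E_{\mathbb Q}[\mathbb 1_{\mathcal R}/\mathcal Z]\le e^n$. Now use Markov's inequality, (9), and Propositions 4.1–4.3. On $\Omega_n^b$, outside an event of $\mathbb P$-probability $o(1)$, the event $\mathcal R$ holds and
$$\Delta\le e^{-\iota\varepsilon n},\qquad1/\mathcal Z\le e^{2n},\qquad\pi_A(M<\varepsilon n)\le e^{-\varepsilon^4n/2}.$$
Take $c_*\le\varepsilon^4/3$. Part 3 follows from (10). Part 1 follows because $B_n\subset\{M<\varepsilon n\}\cup\mathcal S$ and $\pi_A(\mathcal S)\le\Delta$.

For part 2, note that under $\mathbb Q$ a sampler started from $G$ has conditional initial law $\nu$ given $(A,x)$. By (9) and (10), the $\mathbb Q$-probability that $\mathcal R$ holds and the sampler leaves $B_n$ within $e^{c_*n}$ moves is at most $4e^{(c_*-2\iota\varepsilon)n}$. Proposition 4.1 transfers this bound to the sampler started from $G^\circ$ under $\mathbb P$, with a factor $e^{\varepsilon^6n}$. The product tends to zero. ∎

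**Proof of Corollary 3.2.** Let $\Omega=\{R>1/\delta,\ r_1<\delta R\}$. This event has positive probability, since it occurs when there is no weight above $1$ and there are more than $2/\delta$ weights in $[1/2,1]$. As $\kappa\to\infty$, we have $R/\kappa\to\tau^{\sigma-1}$ in probability and $r_1^2\le\sum r_k^2=O_{\mathbb P}(\kappa)$. So $\mathbb P(\Omega)\to1$.

Let $R_n$ be the sum of the weights above $n^{-1/4}$. Then $R_n\to R$ almost surely. Given these weights, and for large $n$, the number of $k$ with $|r_k\sqrt{2n/R_n}-\lambda|\le\delta/2$ is Poisson. Its mean is of order $n^{\sigma/2}$ if $\sigma>0$. If $\sigma=0$, the mean tends to $\kappa\log\frac{2\lambda+\delta}{2\lambda-\delta}$. In both cases,
$$\liminf_n\mathbb P(\Omega_n)\ge\mathbb P(\Omega)\Big(1-\Big(\frac{2\lambda-\delta}{2\lambda+\delta}\Big)^\kappa\Big).$$
This proves the claims for fixed $\theta$. The hyperpriors of Ayed and Caron give positive mass to $\{|\alpha-a|\le\delta,\ \sigma>0\}$, so the last claim follows from Fatou's lemma. ∎
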